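\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\luk}{\L u\-ka\-sie\-wicz}
\newcommand{\Z}{\mathbb Z}
\newcommand{\fl}[2]{\langle #1,#2\rangle}

\title[Nesting unsound premises]
{The positive boolean cost of nesting unsound premises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mundici and Picardi use \luk\ conjunction to count the faulty
premises in each of several blocks. The resulting condition can also
be written as a positive (i.e., negation-free) boolean formula of
polynomial size. We ask whether this remains so when blocks are
nested, so that the tolerated sets of faults are specified by an
arbitrary negation-free \luk\ formula of size $s$. It does not. In the
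worst case the least positive boolean formula has size between
$s^{\Omega(\log\log s/\log\log\log s)}$ and $s^{O(\log\log s)}$.
The lower bound needs only the two conjunctions $\wedge$ and $\odot$,
and one occurrence of each premise. The same worst-case bounds hold
for monotone formulas deciding whether a set of vertices of a fixed
cograph contains a clique of a prescribed size.
\end{abstract}

\maketitle

\section{Foreword}

A formula of infinite-valued \luk\ logic \L$_\infty$ is
{\it positive} if it is built from variables by the binary connectives
$\odot,\oplus,\wedge,\vee$. A boolean formula is {\it positive} if it
is built from variables and the two truth constants by $\wedge,\vee$.
The {\it size} of a formula is its number of occurrences of variables,
and its {\it depth} is the height of its parsing tree. Logarithms are
to base $2$.

A {\it policy} is a triple $(\tau,e,d)$, where $\tau(P_1,\dots,P_m)$
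is a positive \L$_\infty$-formula and $e\geq 2$, $0\leq d\leq e$ are
integers. Its size is that of $\tau$. A set
$\Delta\subseteq\{1,\dots,m\}$ is {\it tolerated} if $\tau$ has value
at least $1-\frac{d}{e+1}$ when $P_j$ is given the value
$\frac{e}{e+1}$ for $j\in\Delta$, and the value $1$ otherwise.
Consider the following {\it Nested Stable Consequence problem}:

\smallskip
\noindent INSTANCE: Boolean formulas $\phi_1,\dots,\phi_m$ and a
policy.

\smallskip
\noindent QUESTION: Is $\{\phi_j\mid j\notin\Delta\}$ unsatisfiable
for every tolerated $\Delta$?

\smallskip
For $\tau=P_1\odot\cdots\odot P_m$, the tolerated sets are those with
at most $d$ elements. The Stable Consequence problem of Mundici and
Picardi \cite{mp} imposes one such budget on each of several blocks of
premises. Nesting lets one add up faults within a report, take the
worst report of each source, add up over sources, and so on. The
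reduction of \cite{mp} to \L$_\infty$-consequence extends to all
policies (Proposition \ref{p:reduction}).

Say that a positive boolean formula $\psi(P_1,\dots,P_m)$
{\it expresses} a policy if $\psi$ is true precisely when the set of
indices of its false variables is tolerated. The question above then
asks whether $\psi(\phi_1,\dots,\phi_m)$ is unsatisfiable. For the
budgets of \cite{mp} there is such a $\psi$ of polynomial size, by the
theorems of Ajtai, Koml\'os and Szemer\'edi \cite{aks} and Valiant
\cite{val} on threshold functions. {\it Is the same true of every
policy?}

Let $M(s)$ be the least number such that every policy of size at most
$s$ is expressed by a positive boolean formula of size at most $M(s)$.
In Section \ref{s:main} (Theorem \ref{t:main}) we prove that, for
suitable constants $c,C>0$ and all large $s$,
$$
s^{\,c\log\log s/\log\log\log s}\ \leq\ M(s)\ \leq\ s^{\,C\log\log s}.
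$$
So the answer is negative, and the exponent is
$(\log\log s)^{1-o(1)}$. Section \ref{s:damage} turns the question
into one about two-party communication. Section \ref{s:protocol} gives
the protocol for the upper bound. Sections \ref{s:game} and
\ref{s:positions} prepare the lower bound.

The upper bound improves the estimate $s^{O(\log s)}$ that one gets
from the usual balancing argument. We know of no earlier
superpolynomial lower bound on $M(s)$. The closest results concern
formulas whose gates are {\it arbitrary} nondecreasing real functions.
These can be exponentially smaller than positive boolean formulas, as
shown by Rosenbloom \cite{ros} by counting, and by de Rezende et al.\
\cite{rez} for explicit functions. Here the only gates needed for a
separation are maximum and addition, applied to inputs $0$ and $1$,
each read once. In particular, the polynomial bounds of \cite{aks,val}
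do not extend from sums to nested sums and maxima (Corollary
\ref{c:main}).

For \luk\ logic see \cite{cdm}, and for formulas and communication
protocols see \cite{juk}.

\section{The damage function of a policy}
\label{s:damage}

A {\it term} is an expression built from $\{0,1\}$-valued variables
$Y_j$ and integer constants by the binary operations $+,\max,\min$.
Its {\it weight} is the number of occurrences of variables plus the
sum of the absolute values of all occurrences of constants.

Fix a policy $(\tau,e,d)$ and a set $\Delta$, and evaluate the $P_j$
as in the Foreword. If a subformula of $\tau$ has value
$1-\frac{f}{e+1}$, call $f$ its {\it damage}. The damage of $P_j$ is
the indicator $Y_j$ of ``$j\in\Delta$''. The connectives
$\wedge,\vee,\odot,\oplus$ act on damages as
\begin{equation}
\label{e:damage}
\max(f,g),\quad \min(f,g),\quad \min(e+1,f+g),\quad \max(0,f+g-e-1),
\end{equation}
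respectively. Thus $\Delta$ is tolerated iff the damage of $\tau$ is
at most $d$, and subsets of tolerated sets are tolerated.

Let $\theta_e$ be the formula
$\bigwedge_{i=1}^n\big((X_i^e\leftrightarrow\neg X_i)\vee
(X_i\leftrightarrow\neg\,e\centerdot X_i)\big)$, where $X^e$ and
$e\centerdot X$ are the $e$-fold $\odot$ and $\oplus$. By
\cite[Proposition 3.2]{mp}, its models arise from the boolean
valuations of $X_1,\dots,X_n$ by changing $0$ to $\frac1{e+1}$ and $1$
to $\frac e{e+1}$. By \cite[Proposition 4.3]{mp}, the
$\ddagger$-transform $\phi^\ddagger$ of a boolean formula $\phi$ has
value $1$ in such a model if the boolean valuation satisfies $\phi$,
and value $\frac e{e+1}$ otherwise.

\begin{proposition}
\label{p:reduction}
An instance of the Nested Stable Consequence problem in the variables
$X_1,\dots,X_n$ has a positive answer iff
$$
\theta_e\ \vdash\ \tau(\phi_1^\ddagger,\dots,\phi_m^\ddagger)\to
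(X_1\vee\neg X_1)^{d+1}\quad\mbox{in \L$_\infty$}.
$$
\end{proposition}

\begin{proof}
In a model of $\theta_e$ the formula $(X_1\vee\neg X_1)^{d+1}$ has
value $1-\frac{d+1}{e+1}$. Damages are integers. So the implication
has value $1$ iff the set of premises falsified by the corresponding
boolean valuation is not tolerated, or equivalently, is contained in
no tolerated set.
\end{proof}

The next statement adapts the balancing argument of Spira \cite{spi}.

\begin{proposition}
\label{p:balance}
For a policy of size $s\geq2$, the damage of $\tau$ is computed by a
term of depth $O(\log s)$ all of whose subterms have absolute value at
most $s^{O(1)}$.
\end{proposition}

\begin{proof}
The damage of a subformula never exceeds its size. Hence, if $e+1>s$,
we may replace $e+1$ by $s$ in (\ref{e:damage}). This gives a term
with $s$ occurrences of variables and weight at most $s^2$.

Let $f=H[g]$ be any term with a distinguished occurrence of a subterm
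$g$. Let $h$ be the sum of the terms that are added to $g$ at the $+$
nodes on the way to the root ($h=0$ if there are none). For fixed
values of the variables, induction along this path shows that
$H[y]=\min(b,\max(a,y+h))$ for all $y$, with suitable
$-\infty\leq a\leq b\leq\infty$. Put $g_0=g(0,\dots,0)$ and
$g_1=g(1,\dots,1)$. Since $g_0\leq g\leq g_1$, we get
$$
f=\min\big(H[g_1],\ \max(H[g_0],\ g+h)\big).
$$
None of $H[g_0],H[g_1],g,h$ has greater weight than $f$. If $f$ has
$j\geq2$ occurrences of variables, choose $g$ with between $j/3$ and
$2j/3$ of them. Each of the four terms then has at most $2j/3$, and we
treat them recursively. If $j=1$, let $g$ be the variable. If $j=0$,
replace $f$ by its value. The result has depth $O(\log s)$, and its
constants have absolute value at most $s^2$. This also bounds its
subterms.
\end{proof}

In the {\it game of a policy}, Alice holds a set $\Delta_A$ that is
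not tolerated, Bob holds a tolerated set $\Delta_B$, and they must
agree on an element of $\Delta_A\setminus\Delta_B$. All protocols are
deterministic. We use two classical facts.

\begin{proposition}
\label{p:kw}
{\rm (i) (Karchmer and Wigderson \cite{kw})} If some set is not
tolerated, the least depth of a positive boolean formula expressing
the policy equals the least worst-case number of bits exchanged by a
protocol for its game.

{\rm (ii) (Wegener \cite{weg})} A positive boolean formula of size
$S\geq 2$ is equivalent to one of depth $O(\log S)$.
\end{proposition}

\section{A backtracking protocol}
\label{s:protocol}

The players look for a path along which Alice's values exceed Bob's.
They cannot afford a full comparison at each node, so they read only a
few binary digits, and go back when a higher digit contradicts them.
Backtracking with occasional longer checks is familiar from
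computation with noise \cite{frpu,sch}. Here there is no randomness.
Instead, every long detour raises the position of the digits being
read, and this position is bounded.

\begin{proposition}
\label{p:protocol}
Let $f$ be a term of depth $D\geq1$ whose subterms have absolute value
at most $2^{k-1}$, where $k\geq1$. Suppose Alice and Bob hold
assignments such that $f$ is larger on Alice's. Then with
$O((D+k)\log(D+k))$ bits they can find a variable that is $1$ for
Alice and $0$ for Bob.
\end{proposition}

\begin{proof}
Let $a_v,b_v$ be the players' values at a node $v$ of $f$, and let
$\delta_v=a_v-b_v$. For every {\it level} $h\in\Z$ put
$[v]_h=\lfloor a_v/2^h\rfloor-\lfloor b_v/2^h\rfloor$. Then
$$
\big|[v]_h-\delta_v/2^h\big|<1
\quad\mbox{and}\quad \big|[v]_h-2[v]_{h+1}\big|\leq1 .
$$
Call $v$ {\it loud at} $h$ if $[v]_h\not\equiv-1,0,1\pmod 8$, and
{\it promising at} $h$ if $[v]_h\equiv2,3\pmod8$. Six bits decide both
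properties. We have:

\begin{itemize}
\item[(a)] If $v$ is loud at $h$ then $|\delta_v|>2^h$; in particular
$h<k$.
\item[(b)] If $\delta_v\neq0$, there is a largest level $h(v)\geq-1$
at which $v$ is loud. Moreover $|\delta_v|<2^{h(v)+2}$, and $v$ is
promising at $h(v)$ iff $\delta_v>0$.
\item[(c)] A leaf that is promising at some level has $\delta_v=1$.
\end{itemize}

Statement (a) is clear. For (b), take the largest $h$ with
$|[v]_h|\geq2$ and note that $|[v]_h|\leq3$ there. For (c), a leaf
with $\delta_v=-1$ can be loud only at levels $h<0$, where
$[v]_h=-2^{-h}\not\equiv2,3\pmod 8$.

Both children of a $+$ node are {\it candidates}. At a $\max$ node the
only candidate is the first child attaining Alice's value, and at a
$\min$ node it is the first child attaining Bob's. In these two cases
one bit names the candidate $u$, and $\delta_u\geq\delta_v$.

\medskip
\noindent{\it The protocol.}
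Let $G_i$ be $16$ times the largest power of $2$ dividing $i$. The
players walk on the tree by {\it events} of two kinds, entering a node
and leaving it for its parent. Each event has a level. First they
exchange their values at the root, and enter the root at level
$h(\mathrm{root})$.

Suppose the last event had level $\mu$, and $i-1$ entries have been
made. Suppose they stand at $v$, which they last entered at level
$\lambda$. If $v$ is a leaf they stop, and (c) shows that it is a
correct answer. Otherwise they examine $v$ and its candidates at the
levels $h=\mu-2,\mu-1,\dots$ until one of the following happens, with
ties broken in a fixed way:

\begin{itemize}
\item[(L)] $h>\lambda$ and $v$ is loud at $h$. They leave $v$ at level
$h$.
\item[(E)] $h-G_i\geq\mu-2$, and some candidate $u$ is promising at
$h-G_i$ and is not loud at any of $h-G_i+1,\dots,h$. They enter $u$ at
level $h-G_i$.
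\end{itemize}
The root is never left.

\medskip
\noindent{\it Every scan ends.}
If some candidate $u$ has $\delta_u>2^{\mu-1}$, then $h(u)\geq\mu-2$
by (b), and (E) eventually applies. Suppose there is no such
candidate. We show that $h(v)>\lambda$ and $h(v)\geq\mu-2$, so that
(L) eventually applies.

If the last event was the entry into $v$, then $\mu=\lambda$ and
$\delta_v\leq2^\lambda$. Since $v$ is promising at $\lambda$, (a) and
(b) give $h(v)>\lambda$. If the last event was the exit from a child
$u$, then $\delta_u<-2^\mu$ by (a), whence $\delta_v<-2^{\mu-1}$.
By (b), $h(v)\geq\mu-2$ and $v$ is not promising at $h(v)$. Again
$h(v)>\lambda$.

\medskip
\noindent{\it There are few events.}
From one event to the next the level drops by at most $2$. If the
$i$th entry has a matching exit, the level of that exit exceeds the
level of the entry by more than $G_i$.

Consider any moment at which $E$ entries have been made. At most $D+1$
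of them are unmatched. The other events split into maximal excursions,
each running from an entry to its matching exit. An excursion with $t$
entries has $2t$ events. Among $t$ consecutive integers, one is
divisible by a power of $2$ larger than $t/2$. So some entry of the
excursion has $G_i>8t$. Therefore the level at the end of the
excursion exceeds the level just before it by at least $8t-4t=4t$.
Adding up,
$$
k>-1-2D+4(E-D-1).
$$
Thus the protocol stops, after $E=O(D+k)$ entries.

A scan leading from level $\mu$ to an event of level $\mu'$ examines
$\mu'-\mu+3$ levels, and $G_i$ more if that event is the $i$th entry.
The total is at most $k+1+6E+\sum_{i\leq E}G_i$. Each level costs
$O(1)$ bits, and $\sum_{i\leq E}G_i\leq16E(1+\log E)$.
\end{proof}

\section{The policy $\tau_{\beta,\ell}$ and its pointer game}
\label{s:game}

Fix an integer $\beta\geq2$. Put $\alpha_r=(1+\frac1{4\beta})^r$, and
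let $R$ be least with $\alpha_{R-1}>7\beta$. Then
$\alpha_{R-1}\leq8\beta$ and $10\beta<R=O(\beta\log\beta)$. Let
$T=\beta4^R$, and fix any integer $\ell\geq T^4$. From now on,
$$
D=2\cdot4^R,\qquad F=4T^2,\qquad q=2^{6\ell},\qquad
k=22\cdot4^R\ell,\qquad K=2^{k+2}DF .
$$

\begin{definition}
Let $\tau^{(0)}$ be the $\odot$-conjunction of $2K$ distinct
variables. Let
$$
\tau^{(j+1)}=\bigwedge_{p=1}^{q}\ \bigodot_{i=0}^{F}\ \tau^{(j)}_{p,i},
$$
where the $\tau^{(j)}_{p,i}$ are copies of $\tau^{(j)}$ in disjoint
sets of variables. The policy $\tau_{\beta,\ell}$ consists of the
formula $\tau^{(D)}$, with $e$ equal to its size and $d=K(F+1)^D$.
\end{definition}

The size of this policy is
\begin{equation}
\label{e:size}
2K\big(q(F+1)\big)^D\leq 2^{35\cdot4^R\ell}.
\end{equation}
By the choice of $e$, the connective $\odot$ adds damages without
truncation.

The words of length at most $D$ over $\{0,\dots,F\}$ form a tree. A
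node $w$ is {\it below} $v$ if $v$ is a prefix of $w$, possibly $w$
itself. Let $U$ be the set of inner nodes and $N=|U|$. For $c\in\Z$
and $z\in(\Z^F)^U$, define a function $\fl cz$ on the nodes by
$\fl cz(\mathrm{root})=c$ and
$$
\fl cz(ui)=z_u(i)\quad(1\leq i\leq F),\qquad
\fl cz(u0)=\fl cz(u)-\sum_{i=1}^F z_u(i).
$$
It is linear in $(c,z)$. Its value at $w$ involves $z_u$ only for
proper prefixes $u$ of $w$. Its value at an inner node is the sum of
its values at the children. Writing $\|\cdot\|$ for the maximum norm,
\begin{equation}
\label{e:bound}
|\fl cz(w)|\leq|c|+DF\|z\| .
\end{equation}
We shall also use the following observation:
\begin{equation}
\label{e:flow}
\parbox{0.82\textwidth}{if $z$ vanishes at all inner nodes below $v$,
then at each leaf below $v$ the value of $\fl cz$ is $0$ or
$\fl cz(v)$.}
\end{equation}

\begin{definition}
Let $A=\{0,\dots,2^k-1\}^F$, $B=\{-2^k,\dots,2^{k+1}-1\}^F$ and
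$\Omega=\{1,\dots,q\}\times A$. In the {\it pointer game}, Alice holds
$x\in\Omega^U$. We write $x_u=(p_u,a_u)$, and call $p_u$ a
{\it pointer} and $a_u$ a {\it label}. Bob holds a {\it table}
$y\colon U\times\{1,\dots,q\}\to B$. Their {\it difference} is given
by $z_u=a_u-y(u,p_u)$. They must agree on a leaf $w$ with
$\fl1z(w)>0$.
\end{definition}

\begin{proposition}
\label{p:embed}
A protocol for the game of $\tau_{\beta,\ell}$ yields a protocol for
the pointer game with the same number of bits.
\end{proposition}

\begin{proof}
The copies of $\tau^{(0)}$ in $\tau^{(D)}$ are indexed, from the top
down, by sequences $(p_1,i_1,\dots,p_D,i_D)$. For such a sequence put
$u_j=i_1\cdots i_{j-1}$, $w=i_1\cdots i_D$ and $b_{u_j}=y(u_j,p_j)$.
Bob puts the first $K+\fl0b(w)$ variables of this copy into
$\Delta_B$. If each $p_j$ is Alice's pointer at $u_j$, she puts the
first $K+\fl1a(w)$ variables into $\Delta_A$; otherwise she puts none.
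By (\ref{e:bound}), these numbers lie between $0$ and $2K$.

By induction from the bottom, Bob's damage at the copy of
$\tau^{(D-j)}$ indexed by $(p_1,i_1,\dots,p_j,i_j)$ is
$K(F+1)^{D-j}+\fl0b(i_1\cdots i_j)$. If $p_1,\dots,p_j$ are Alice's
pointers, her damage there is at least
$K(F+1)^{D-j}+\fl1a(i_1\cdots i_j)$. So $\Delta_B$ has damage $d$ and
$\Delta_A$ has damage at least $d+1$. An element of
$\Delta_A\setminus\Delta_B$ lies in a copy that follows Alice's
pointers and has $\fl1a(w)>\fl0b(w)$. Then $\fl1z(w)>0$.
\end{proof}

Until the end of the proof of Proposition \ref{p:lower}, we assume for
a contradiction that some protocol solves the pointer game with at
most $T\ell$ bits. We pad it so that it always uses exactly $T\ell$
bits. The pairs of inputs producing a partial transcript $\pi$ form a
rectangle $\mathcal A_\pi\times\mathcal B_\pi$.

Put $\varepsilon=\exp(-2^\ell/(4N))$. From $T>4^{20}$, $\ell\geq T^4$
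and $\log N\leq T\log(F+1)$ we get
\begin{equation}
\label{e:numbers}
\begin{gathered}
|B|/|A|=3^F\leq2^\ell,\qquad 2(N+1)^{3T+2}\leq2^\ell,\\
2^{T\ell+1}(q|B|+1)^N\leq2^{N\ell^2}<1/\varepsilon .
\end{gathered}
\end{equation}

For $V\subseteq U$, a nonempty set $Z\subseteq\Omega^V$ is
{\it $\kappa$-spread} if, for each $I\subseteq V$, no element of
$\Omega^I$ is the restriction of more than a fraction
$(\kappa/|\Omega|)^{|I|}$ of $Z$. The next proposition says that where
Alice's inputs are spread, the difference can still be chosen freely.
This use of spread families follows \cite{lmmpz}.

\begin{proposition}
\label{p:replace}
There is a nonempty set $\mathcal Y$ of tables with the following
property. Suppose we are given a partial transcript $\pi$, a table
$y\in\mathcal Y\cap\mathcal B_\pi$, a set $O\subsetneq U$ with
pointers $(p_u)_{u\in O}$, a $2^{4\ell}$-spread set
$Z\subseteq\Omega^{U\setminus O}$, and vectors $z_u\in\Z^F$ with
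$\|z_u\|\leq2^k$ for $u\in U\setminus O$. Then there are $x\in Z$ and
$y'\in\mathcal Y\cap\mathcal B_\pi$ such that
$$
y'(u,p_u)=y(u,p_u)\ \ (u\in O),\qquad
a_u-y'(u,p_u)=z_u\ \ (u\in U\setminus O).
$$
\end{proposition}

\begin{proof}
Give the tables the uniform probability measure. A {\it condition} is
the set of tables in some $\mathcal B_\pi$ having prescribed values at
some entries $(u,p)$, at most one entry for each $u$. By
(\ref{e:numbers}) there are fewer than $1/\varepsilon$ conditions.
Start from all tables. As long as some condition meets the remaining
set in a nonempty set of measure at most $\varepsilon$, delete that
intersection. No condition is used twice, so a nonempty set
$\mathcal Y$ remains. A condition that meets $\mathcal Y$ does so in
measure greater than $\varepsilon$.

It is now enough to show that a random table $y'$ satisfies the second
group of equations, for some $x\in Z$, with probability at least
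$1-\varepsilon$. Let $V=U\setminus O$ and
$$
E_x=\{(u,p_u,a_u-z_u)\mid u\in V\}\subseteq
V\times\{1,\dots,q\}\times B .
$$
First select each triple independently with probability $1/|B|$.
Janson's inequality \cite[Theorem 2.14]{jlr} says that the probability
that no $E_x$ is wholly selected is at most
$\exp(-\eta^2/(2\Lambda))$. Here $\eta=|Z|\,|B|^{-|V|}$, and $\Lambda$
is the sum of $|B|^{-|E_x\cup E_{x'}|}$ over all ordered pairs with
$E_x\cap E_{x'}\neq\emptyset$, including those with $x=x'$. Since $Z$
is $2^{4\ell}$-spread,
$$
\frac{\Lambda}{\eta^2}\leq\sum_{\emptyset\neq I\subseteq V}
\left(\frac{2^{4\ell}|B|}{|\Omega|}\right)^{|I|}
\leq(1+2^{-\ell})^N-1\leq2N2^{-\ell}.
$$
So some $E_x$ is selected with probability at least $1-\varepsilon$.

Now, one entry $(u,p)$ at a time, replace the random subset of $B$
selected there by a uniformly random singleton. Each $E_x$ uses this
entry at most once. Hence, given all other entries, success is either
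certain or equivalent to meeting a certain $B'\subseteq B$. As
$1-(1-1/|B|)^{|B'|}\leq|B'|/|B|$, the replacement does not lower the
probability of success. At the end we have a uniformly random table.
\end{proof}

\section{Positions of the adversary}
\label{s:positions}

We follow the protocol while keeping a large family of inputs whose
correct answers all lie below one node. Normally this node descends by
one step for every $\ell$ bits. From time to time we try to move it
back up, by pairing an input of Alice with a slightly different input
of Bob. When this is impossible, the family must be sparse, and the
protocol must have spent bits to make it so. The general plan of
simulating a protocol on pointers is due to Raz and McKenzie
\cite{rm}.

For $W\subseteq U$ and $0\leq\mu\leq k$, a {\it $\mu$-cell} of $A^W$
is a fibre of the map $a\mapsto\lfloor a/2^\mu\rfloor$, taken
coordinatewise.

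\begin{definition}
A {\it position} consists of the following data.
\begin{itemize}
\item[---] A partial transcript $\pi$ and an integer
$0\leq\lambda\leq k$.
\item[---] A {\it current node} $v$, which is the root or ends in a
nonzero letter.
\item[---] A set $O\subseteq U$ of {\it open} nodes, none of them
below $v$. Each open node is {\it frozen} or {\it active}. The active
nodes are partitioned into an ordered list of {\it segments}. Each
segment $W$ carries an integer $0\leq\mu_W\leq k$ and a real
$\rho_W>0$.
\item[---] A nonempty set $X\subseteq\mathcal A_\pi$, whose members
have the same pointers on $O$ and the same labels on the frozen nodes.
The {\it profile} of $x\in X$ is its tuple of labels on the active
nodes. We write $S$ for the set of profiles, and regard the set
$X_\sigma$ of members of $X$ with profile $\sigma$ as a subset of
$\Omega^{U\setminus O}$.
\item[---] For each $\sigma\in S$, a table
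$y_\sigma\in\mathcal Y\cap\mathcal B_\pi$. We put
$z^\sigma_u=a_u-y_\sigma(u,p_u)$ for $u\in O$, and $z^\sigma_u=0$
otherwise.
\end{itemize}
These data must satisfy three requirements.
\begin{itemize}
\item[(P1)] Every $X_\sigma$ is $2^\ell$-spread.
\item[(P2)] Every $z^\sigma$ vanishes on the frozen nodes and has norm
at most $2^\lambda$. Moreover $\fl1{z^\sigma}(w)\leq0$ for each leaf
$w$ not below $v$.
\item[(P3)] For each segment $W$ and each choice of labels on the
earlier segments, the restrictions to $W$ of the profiles with these
labels occupy at most a fraction $\rho_W$ of each $\mu_W$-cell.
\end{itemize}
\end{definition}

By (P3), $|S|\leq\Gamma$, where $\Gamma=\prod_W\rho_W|A|^{|W|}$. Hence
the {\it deficiency}
\begin{equation}
\label{e:psi}
\Psi=\log\frac{\Gamma\,|\Omega|^{|U\setminus O|}}{|X|}
\end{equation}
is nonnegative. In the {\it initial position}, $\pi$ and $O$ are
empty, $\lambda=0$, $v$ is the root, $X=\Omega^U$, and the only table
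is any member of $\mathcal Y$. It has $\Psi=0$.

Suppose $v\in U$, $\sigma\in S$ and $1\leq i\leq F$. Let
$z^{\sigma,i}$ be obtained from $z^\sigma$ by changing $z^\sigma_v(i)$
from $0$ to $\fl1{z^\sigma}(v)$. This number is $1$ or a coordinate of
$z^\sigma$, so $\|z^{\sigma,i}\|\leq2^\lambda$. The function
$\fl1{z^{\sigma,i}}$ vanishes at the children of $v$ other than $vi$.
By (P2) and (\ref{e:flow}),
\begin{equation}
\label{e:steer}
\fl1{z^{\sigma,i}}(w)\leq0\quad\mbox{for every leaf $w$ not below $vi$.}
\end{equation}

\begin{proposition}
\label{p:unfinished}
If the current node of a position is an inner node, then $\pi$ is not
a complete transcript.
\end{proposition}

\begin{proof}
Otherwise let $w$ be the answer given at $\pi$. Choose $\sigma\in S$,
and $i\geq1$ such that $w$ is not below $vi$. Proposition
\ref{p:replace}, applied to $y_\sigma$ and $X_\sigma$, gives a pair in
$\mathcal A_\pi\times\mathcal B_\pi$ with difference $z^{\sigma,i}$.
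By (\ref{e:steer}), $w$ is a wrong answer for this pair.
\end{proof}

The passage to the new position in the next proposition is called an
{\it advance}.

\begin{proposition}
\label{p:advance}
Suppose a position has $v\in U$, $\Psi\leq3T\ell$ and
$|\pi|\leq(T-1)\ell$. Then there is a position in which:
\begin{itemize}
\item[(i)] the transcript is $\ell$ bits longer, and the current node
is a child of $v$;
\item[(ii)] $\lambda$ and the old segments are unchanged, and there is
one new last segment $\{v\}$, with $\mu_{\{v\}}=0$ and
$\rho_{\{v\}}=1$;
\item[(iii)] at most $3T+2$ frozen nodes have been added;
\item[(iv)] the deficiency is at most $\Psi+2\ell+1$.
\end{itemize}
\end{proposition}

\begin{proof}
For each $x\in X$, of profile $\sigma$, run the protocol on
$(x,y_\sigma)$ for $\ell$ more bits. Let $\pi'$ be the most frequent
outcome, and $X_1$ the set of those $x$ that produce it. Then
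$|X_1|\geq2^{-\ell}|X|$, $X_1\subseteq\mathcal A_{\pi'}$, and
$y_\sigma\in\mathcal B_{\pi'}$ for every profile $\sigma$ occurring in
$X_1$.

To restore (P1) we use the partition of G\"o\"os, Pitassi and Watson
\cite{gpw}. Let $V=U\setminus(O\cup\{v\})$. Divide $X_1$ into at most
$\Gamma|\Omega|$ parts according to the profile and $x_v$. In each
part, repeat the following step while the remainder $Z$ has more than
$|X_1|/(2\Gamma|\Omega|)$ elements. Choose a maximal $I\subseteq V$
such that some $\xi\in\Omega^I$ is the restriction of at least a
fraction $(2^\ell/|\Omega|)^{|I|}$ of $Z$; the empty set qualifies.
Split off the {\it piece} $\{x\in Z\mid x_I=\xi\}$.

By maximality, the piece is $2^\ell$-spread in
$\Omega^{V\setminus I}$. It has at most $|\Omega|^{|V|-|I|}$ elements,
so
$$
2^{\ell|I|}\leq|\Omega|^{|V|}/|Z|\leq2^{\Psi+\ell+1},
$$
and $|I|\leq3T+2$. The pieces cover at least half of $X_1$. By
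(\ref{e:numbers}) there is one set $I$ whose pieces have a union $X_2$
with $|X_2|\geq2^{-2\ell}|X|$. As $|I|<F$, we can fix $i\geq1$ such
that no node of $I$ is below $vi$.

Call $x\in X_2$, of profile $\sigma$, {\it matched} if some
$y\in\mathcal Y\cap\mathcal B_{\pi'}$ satisfies
$$
a_u-y(u,p_u)=z^{\sigma,i}_u\quad\mbox{for all }u\in O\cup\{v\}\cup I.
$$
This depends only on the piece containing $x$. For each $\sigma$, the
unmatched elements of profile $\sigma$ number fewer than
$2^{-2\ell-1}|X_\sigma|$. Otherwise they would form a
$2^{3\ell+1}$-spread set by (P1), and Proposition \ref{p:replace},
applied to $\pi'$ and $y_\sigma$, would match one of them. So at least
$2^{-2\ell-1}|X|$ elements are matched.

Let the new $X$ consist of the matched elements with the most frequent
value of $(p_v,x_I)$. Make $v$ active, freeze $I$, and let $vi$ be
current. Each new profile $(\sigma,a_v)$ corresponds to exactly one
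piece, and we give it a table matching that piece. Then (P1) and (P3)
hold, and (P2) follows from (\ref{e:steer}). The last selection costs
a factor of at most $q|\Omega|^{|I|}$, and the numerator in
(\ref{e:psi}) decreases by exactly this factor. This proves (iv).
\end{proof}

The second operation is called a {\it test with parameter $J$}.

\begin{proposition}
\label{p:test}
In a position with $|O|<F$, let $W$ be the union of a final part of
the list of segments, with $|W|\leq T$. Suppose $W$ is the set of all
active nodes below some $v_0\in W$, every other node of $W$ has its
parent in $W$, and $v$ is below $v_0$. Let $\mu$ be the maximum of
$\lambda$ and of the $\mu_{W'}$ for the segments $W'\subseteq W$.
Let $J\geq\ell/\beta$ be an integer with $\mu+J+1\leq k$.

Then there is a position with the same transcript, open nodes and
earlier segments, in which $W$ is a single segment with
$\mu_W=\mu+J$, and one of the following holds.
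\begin{itemize}
\item[(i)] {\rm (Stay)} The current node and $\lambda$ are unchanged,
and the deficiency is at most $\Psi-J/2$.
\item[(ii)] {\rm (Retreat)} The current node is a child of $v_0$, the
new $\lambda$ is $\mu+J+1$, and the deficiency is at most $\Psi+1$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\rho$ be the product of the $\rho_{W'}$ for $W'\subseteq W$.
Apply (P3) one segment at a time. It shows that, for fixed labels on
the active nodes outside $W$, the profiles occupy at most a fraction
$\rho$ of each $\mu$-cell of $A^W$.

Since $|O|<F$, there is a child $v^*=v_0i$, $i\geq1$, with no open
node below it. The {\it frontier} is the set of nodes outside $W$
whose parent is in $W$. Assign the number $-3DF$ to each frontier node
other than $v^*$. Assign to $v^*$ the number that makes the total
zero. Assign to each node of $W$ the sum over the frontier nodes below
it; thus $v_0$ gets $0$. For $u\in W$ and $1\leq j\leq F$, let
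$t_u(j)$ be the number assigned to $uj$, and let $t$ vanish outside
$W$. Then
\begin{equation}
\label{e:t}
\fl0t(f)=-3DF\quad\mbox{for each frontier node }f\neq v^*.
\end{equation}
The sum $\|t\|_1$ of the absolute values of the coordinates of $t$
satisfies
$$
0<\|t\|_1\leq FT\cdot3DF\cdot(F+1)T\leq T^{10}\leq2^{J/2-1}.
$$

Put two profiles in the same {\it class} if they agree outside $W$ and
their restrictions to $W$ lie in the same $(\mu+J)$-cell. Call
$\sigma$ {\it movable} if its class contains a profile $\sigma'$ such
that
\begin{equation}
\label{e:movable}
\lfloor\sigma_W/2^\mu\rfloor-\lfloor\sigma'_W/2^\mu\rfloor=jt
\quad\mbox{for some integer }j\geq1 .
\end{equation}
In both cases below we only discard whole sets $X_\sigma$. This
preserves (P1), and (P3) for the earlier segments.

\medskip
\noindent{\it Case 1: at least half of $X$ has unmovable profiles.}
Keep only these, with their tables. The $\mu$-cells in a
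$(\mu+J)$-cell form a grid of side $2^J$. Partition it into maximal
arithmetic progressions with difference $t$. Each progression begins
at a point $g$ such that $g-t$ is outside the grid. Such points form
at most a fraction $\|t\|_12^{-J}$ of the grid. The unmovable profiles
of a class meet at most one $\mu$-cell in each progression. So (P3)
holds with $\rho_W=\rho\|t\|_12^{-J}$. The new deficiency is at most
$\Psi+1+\log\|t\|_1-J\leq\Psi-J/2$, and we have (i).

\medskip
\noindent{\it Case 2: more than half of $X$ has movable profiles.}
From each class containing movable profiles, keep one movable $\sigma$
with $|X_\sigma|$ largest. Discard all other profiles. Let $Q$ be the
number of points of a $(\mu+J)$-cell. A class has at most $\rho Q$
profiles, so $X$ shrinks by a factor of at most $2\rho Q$. Now (P3)
holds with $\rho_W=1/Q$. Hence the deficiency grows by at most $1$.

Make $v^*$ current. Give each surviving $\sigma$ the old table
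$y_{\sigma'}$, where $\sigma'$ is as in (\ref{e:movable}). It remains
to check (P2). The new difference of $\sigma$ is
$$
z=z^{\sigma'}+(\sigma-\sigma')=z^{\sigma'}+2^\mu jt+r,
$$
where $r$ vanishes outside $W$ and $\|r\|<2^\mu$. It vanishes off the
active nodes, and $\|z\|\leq2^\lambda+2^{\mu+J}\leq2^{\mu+J+1}$.

A leaf $w$ not below $v_0$ is not below $v$, so
$\fl1z(w)=\fl1{z^{\sigma'}}(w)\leq0$. Any other leaf not below $v^*$
is below a frontier node $f\neq v^*$. By (\ref{e:bound}) and
(\ref{e:t}),
$$
\fl1z(f)\leq1+2DF2^\mu-3DF2^\mu\leq0 .
$$
No active node is below $f$, so (\ref{e:flow}) completes the proof of
(P2), and of (ii).
\end{proof}

\section{Main results}
\label{s:main}

We now schedule tests on $R$ different scales. Stays on all scales
draw on the same deficiency, which the protocol replenishes only at a
constant rate per bit.

\begin{proposition}
\label{p:lower}
For all integers $\beta\geq2$ and $\ell\geq T^4$, every positive
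boolean formula expressing $\tau_{\beta,\ell}$ has depth greater than
$\beta4^R\ell$.
\end{proposition}

\begin{proof}
By Propositions \ref{p:kw}(i) and \ref{p:embed}, it suffices to refute
the protocol with $T\ell$ bits assumed in Section \ref{s:game}. For
$1\leq r\leq R$ let
$$
J_r=\left\lceil\frac{\alpha_{r-1}4^r\ell}{2\beta}\right\rceil .
$$
Then $\ell/\beta\leq J_r\leq4\cdot4^R\ell$. Each $J_r$ with $r\geq2$
is at least $3J_{r-1}$, so that
\begin{equation}
\label{e:geometric}
J_1+\dots+J_r+1\leq2J_r .
\end{equation}

A {\it run of rank $0$} is one advance. A {\it run of rank} $r\geq1$,
starting with current node $v_0$, performs runs of rank $r-1$ until
the current node is at least $4^r$ steps below $v_0$. It then applies
a test with parameter $J_r$ to the set $W$ of all nodes activated
since it started.

By induction on $r$, during a run the current node stays below $v_0$,
at distance less than $2\cdot4^r$. A completed run leaves one new
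segment, which is a subtree with root $v_0$, and the current node is
then a child of a node of that segment. So its {\it descent}, the
final distance of the current node from $v_0$, is at least $1$. Every
test merges at least two segments.

Start a run of rank $R$ from the initial position, and interrupt it
immediately after the $T$th advance. We show that all operations up to
that moment are legitimate, and that the run does not end earlier.

\medskip
\noindent{\it Profit.}
Define the {\it profit} of a sequence of operations as
$$
\ell\cdot(\mbox{number of advances})+\sum_{\rm stays}J
-\beta\sum_{\rm retreats}J .
$$
We claim that a completed run of rank $r$ and descent $h$ has profit
at least $\alpha_r\ell h$. This is clear for $r=0$. For $r\geq1$, just
before the test the descent $h'$ satisfies $4^r\leq h'<2\cdot4^r$, and
the profit is at least $\alpha_{r-1}\ell h'$ by induction. A stay has
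$h=h'$, and adds $J_r\geq\alpha_{r-1}\ell h'/(4\beta)$. A retreat has
$h=1$, and leaves a profit of at least
$$
\alpha_{r-1}4^r\ell/2-\beta\geq2\alpha_{r-1}\ell-\beta\geq\alpha_r\ell .
$$
The claim follows.

\medskip
\noindent{\it The operations are legitimate.}
Suppose those performed so far were legitimate, and that $\nu<T$ of
them were advances. There have been at most $\nu$ tests. By
Propositions \ref{p:advance} and \ref{p:test},
$$
0\leq\Psi\leq3\ell\nu-\tfrac12\sum_{\rm stays}J .
$$
Thus $\Psi\leq3T\ell$, and
\begin{equation}
\label{e:account}
\ell\nu+\sum_{\rm stays}J\leq7\ell\nu .
\end{equation}
The current node has depth less than $2\cdot4^R=D$, so an advance is
allowed.

For a test, we have $|W|\leq T$ and $|O|\leq T(3T+3)<F$. The
conditions on the shape of $W$ hold because no node below $v_0$ was
open when the run began. It remains to bound $\mu+J_r+1$. The history
so far is a concatenation of completed runs, so its profit is
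nonnegative. By (\ref{e:account}),
$$
\sum_{\rm retreats}J\leq7\ell T/\beta=7\cdot4^R\ell .
$$
Since $\lambda$ never decreases, induction on $r$ shows that a segment
$W'$ left by a run of rank $r$ has
$\mu_{W'}\leq\lambda+J_1+\dots+J_r$. By (\ref{e:geometric}), a test of
rank $r$ therefore has $\mu+J_r+1\leq\lambda+2J_r$. In particular,
each retreat has raised $\lambda$ by at most twice its parameter.
So $\lambda\leq14\cdot4^R\ell$, and
$\mu+J_r+1\leq22\cdot4^R\ell=k$, as required.

\medskip
\noindent{\it Conclusion.}
If the run of rank $R$ reached its own test after $\nu<T$ advances,
the profit at that moment would be at least
$\alpha_{R-1}4^R\ell>7T\ell$, against (\ref{e:account}). So $T$
advances take place. The transcript is then complete, while the
current node is an inner node. This contradicts Proposition
\ref{p:unfinished}.
\end{proof}

\begin{theorem}
\label{t:main}
There are constants $c,C>0$ such that the following hold for all
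sufficiently large $s$.
\begin{itemize}
\item[(i)] Every policy of size at most $s$ is expressed by a positive
boolean formula of depth at most $C\log s\log\log s$, and hence of
size at most $s^{C\log\log s}$.

\smallskip
\item[(ii)] There is a policy $(\tau,e,d)$ of size at most $s$ such
that every positive boolean formula expressing it has size at least
$$
s^{\,c\log\log s/\log\log\log s}.
$$
Here $\tau$ uses only $\wedge$ and $\odot$, no variable occurs twice
in $\tau$, and $e$ is the size of $\tau$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We may assume that the policy has size at least $2$ and that some
set is not tolerated. In the game of the policy, Alice's damage is
larger than Bob's. By Propositions \ref{p:balance} and
\ref{p:protocol}, the game can be solved with $O(\log s\log\log s)$
bits. Apply Proposition \ref{p:kw}(i).

(ii) Recall that $T=2^{O(\beta\log\beta)}$. So for a small constant
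$c_1>0$ and all large $s$, the integer
$\beta=\lfloor c_1\log\log s/\log\log\log s\rfloor$ satisfies
$\beta\geq2$ and $35\,T^5\leq\log s$. Then
$\ell=\lfloor\log s/(35\cdot4^R)\rfloor$ is at least $T^4$. By
(\ref{e:size}), $\tau_{\beta,\ell}$ has size at most $s$. By
Proposition \ref{p:lower}, expressing it requires depth greater than
$\beta4^R\ell\geq(\beta/70)\log s$. By Proposition \ref{p:kw}(ii),
this requires size at least $s^{c_2\beta}$, for an absolute constant
$c_2>0$.
\end{proof}

A {\it cograph} is a graph obtained from single vertices by disjoint
unions and joins. The join of two graphs is their disjoint union
together with all edges between them.

\begin{corollary}
\label{c:main}
{\rm (i)} For a cograph $G$ and an integer $j$, consider the property
``$\Delta$ contains a clique with $j$ vertices'' of a set $\Delta$ of
vertices of $G$, with one boolean variable for each vertex. Its
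positive formula size, maximized over $j$ and over all cographs with
at most $s$ vertices, lies between the two size bounds of Theorem
\ref{t:main} for all large $s$.

{\rm (ii)} For every $\gamma>0$ there is an integer $L$ with the
following property. For arbitrarily large $s$, some policy of size $s$
consisting of $L$ alternating layers of $\bigodot$ and $\bigwedge$ is
expressed by no positive boolean formula of size at most $s^\gamma$.
\end{corollary}

\begin{proof}
(i) Read a variable as a vertex, $\wedge$ as disjoint union and
$\odot$ as join. Cographs then correspond to the formulas in
$\wedge,\odot$ without repeated variables. If $e$ is at least the
number of vertices, (\ref{e:damage}) shows that the damage of $\Delta$
is the size of its largest clique. Exchanging $\wedge$ with $\vee$,
and the two truth constants, turns a formula expressing the policy
with $d=j-1$ into a formula for the clique property, and conversely.
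For $j$ outside the range $1,\dots,e+1$ the property is constant.

(ii) The formula of $\tau_{\beta,\ell}$ has $2D+1$ layers, and $D$
depends only on $\beta$. By (\ref{e:size}) and Proposition
\ref{p:lower}, if its size is $s$ then expressing it requires depth
greater than $(\beta/35)\log s$. Fix $\beta$ large in terms of
$\gamma$, let $\ell$ grow, and apply Proposition \ref{p:kw}(ii).
\end{proof}

\section{Concluding remarks}

Positive formulas are the natural boolean competitors of a policy,
because they remain meaningful when the premises are not two-valued.
Suppose $\psi$ expresses a policy and $\chi_1,\dots,\chi_m$ are
\L$_\infty$-formulas. The map $[0,1]\to\{0,1\}$ that sends only $1$ to
$1$ preserves $\min$ and $\max$. So a valuation satisfies
$\psi(\chi_1,\dots,\chi_m)$ iff the set of premises it fails to
satisfy is tolerated.

For the flat budgets of \cite{mp}, counting faults with $\odot$ saves
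only a polynomial amount of space over such formulas. By Theorem
\ref{t:main}, nesting the same two conjunctions can make the saving
superpolynomial, and admitting $\vee$ and $\oplus$ as well cannot make
it much larger.

The lower bound concerns formulas without negation and without
abbreviations. We claim none for boolean formulas with negation. If
subformulas may be shared, every policy has a positive boolean circuit
of polynomial size: for each subformula of $\tau$ and each $j\leq s$,
one computes whether its damage is at most $j$.

The exponents in the two halves of Theorem \ref{t:main} differ by a
factor of order $\log\log\log s$. We have not determined where the
truth lies in this range.

\begin{thebibliography}{99}

\bibitem{aks} M. Ajtai, J. Koml\'os, E. Szemer\'edi, Sorting in
$c\log n$ parallel steps, {\it Combinatorica} 3 (1983), 1--19.

\bibitem{cdm} R. Cignoli, I. M. L. D'Ottaviano, D. Mundici,
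{\it Algebraic Foundations of Many-valued Reasoning}, Kluwer, 2000.

\bibitem{frpu} U. Feige, P. Raghavan, D. Peleg, E. Upfal, Computing
with noisy information, {\it SIAM J. Comput.} 23 (1994), 1001--1018.

\bibitem{gpw} M. G\"o\"os, T. Pitassi, T. Watson,
Query-to-communication lifting for BPP, {\it Proc. FOCS} 2017.

\bibitem{jlr} S. Janson, T. \L uczak, A. Ruci\'nski,
{\it Random Graphs}, Wiley, 2000.

\bibitem{juk} S. Jukna, {\it Boolean Function Complexity}, Springer,
2012.

\bibitem{kw} M. Karchmer, A. Wigderson, Monotone circuits for
connectivity require super-logarithmic depth,
{\it SIAM J. Discrete Math.} 3 (1990), 255--265.

\bibitem{lmmpz} S. Lovett, R. Meka, I. Mertz, T. Pitassi, J. Zhang,
Lifting with sunflowers, {\it Proc. ITCS} 2022.

\bibitem{mp} D. Mundici, C. Picardi, Drawing sound conclusions from
unsound premises, arXiv:1109.0915 (2011).

\bibitem{rm} R. Raz, P. McKenzie, Separation of the monotone NC
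hierarchy, {\it Combinatorica} 19 (1999), 403--435.

\bibitem{rez} S. F. de Rezende, O. Meir, J. Nordstr\"om, T. Pitassi,
R. Robere, M. Vinyals, Lifting with simple gadgets and applications to
circuit and proof complexity, {\it Proc. FOCS} 2020; arXiv:2001.02144.

\bibitem{ros} A. Rosenbloom, Monotone real circuits are more powerful
than monotone Boolean circuits, {\it Inform. Process. Lett.} 61
(1997), 161--164.

\bibitem{sch} L. J. Schulman, Communication on noisy channels: a
coding theorem for computation, {\it Proc. FOCS} 1992.

\bibitem{spi} P. M. Spira, On time-hardware complexity tradeoffs for
Boolean functions, {\it Proc. 4th Hawaii Int. Conf. on System
Sciences}, 1971, 525--527.

\bibitem{val} L. G. Valiant, Short monotone formulae for the majority
function, {\it J. Algorithms} 5 (1984), 363--366.

\bibitem{weg} I. Wegener, Relating monotone formula size and monotone
depth of Boolean functions, {\it Inform. Process. Lett.} 16 (1983),
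41--42.

\end{thebibliography}

\end{document}
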